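# Exact step-size design for directional discrete-gradient blocks on quadratic models: a termination criterion in every dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

On a positive definite quadratic, a block of $s$ directional Itoh–Abe updates is a product of relaxed projections. Yang minimised its energy norm over relaxation factors in $[1-\eta,1+\eta]$, $0<\eta<1$, by an exponential enumeration, in two dimensions and under a rank-one endpoint condition. We give a termination criterion for arbitrary prescribed directions in every dimension $n\ge2$. Let $\Lambda$ be the length of a shortest spherical path that visits the stage hyperplanes in order. If $\Lambda<\pi/2$, the optimal amplification is at least $\cos\Lambda$. If $\Lambda$ exceeds $1+(1-\eta)s$ by a factor polynomial in $n$, it is exactly zero. Consequently, for every positive definite matrix with diagonally scaled condition number $\kappa$, cyclic successive overrelaxation with suitable matrix-dependent stage factors in $(0,2)$ terminates after $O(n^5(\log n)^2\sqrt\kappa)$ sweeps in exact arithmetic. At least $\sqrt\kappa/(2n)$ sweeps are necessary. In two dimensions we replace the enumeration by an explicit recurrence using $O(s)$ arithmetic operations. In every fixed dimension $n\ge3$, deciding whether the optimum is zero is NP-hard, even under the endpoint condition.

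**Keywords:** Discrete gradient, Itoh–Abe method, Relaxed projections, Finite termination, Successive overrelaxation

**MSC Classification:** 65K05, 65F10, 68Q17

## 1 Introduction

We consider the quadratic problem

$$\min_{x\in\mathbb R^n}V(x),\qquad V(x)=V_*+\tfrac12(x-x_*)^{\mathsf T}H(x-x_*),\tag{1.1}$$

where $n\ge2$ and $H=H^{\mathsf T}\succ0$. A finite list of search directions is given, and one step size is to be chosen for each direction. The aim is to minimise the worst-case error after the last update.

Yang [1] posed this design problem and solved it exactly when it reduces to a scalar multi-affine function. That reduction requires two dimensions or a special arrangement of the directions, and its cost is exponential in the block length. We address both restrictions.

### 1.1 Discrete-gradient method

Given a point $x$, a unit direction $d$ and a step $\tau>0$, the directional Itoh–Abe update [2] is $x^+=x+\tau\beta d$, where

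$$V(x+\tau\beta d)-V(x)=-\tau\beta^2 .$$

The nonzero root is used unless $V$ is stationary along $d$. For (1.1) this gives

$$x^+=x-\omega\,\frac{d^{\mathsf T}H(x-x_*)}{q}\,d,\qquad q=d^{\mathsf T}Hd,\qquad \omega=\frac{\tau q}{1+\tau q/2}.\tag{1.2}$$

Finite positive steps correspond to relaxation factors $\omega\in(0,2)$. With coordinate directions, (1.2) is successive overrelaxation (SOR) [3].

### 1.2 Related work

The closest results are Theorems 4.2 and 4.4 of [1]. The first constructs an optimal planar design from $2^{s-2}$ vertex values. The second extends the construction to blocks whose first $n-1$ directions are mutually $H$-conjugate and whose last $n-1$ directions are also mutually $H$-conjugate. Other blocks are treated there by numerical search. Related finite-horizon problems have been studied for primal–dual step sizes [4] and for switched linear systems [5].

Most of the theory of relaxed projections concerns convergence rates. Examples include Young's optimal SOR factor for consistently ordered matrices [6], optimal parameters for two subspaces [7], and bounds for reordered SOR [8]. Recent work gives tight Kaczmarz bounds [9] and polynomial acceleration of alternating projections [10].

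Exact termination is known in special geometries. These include finite chains of averaged reflections in finite reflection groups [11], pairwise averaging on $2^m$ nodes [12], and feasibility problems whose solution set has interior [13]. We know of no earlier termination theorem for arbitrary prescribed hyperplanes in dimension $n\ge3$ with relaxation factors in $(0,2)$.

Our proofs adapt several existing ideas. The length $\Lambda$ is a spherical version of the offline cost in convex body chasing [14]. Appendix A combines the Følner principle, that slowly growing sets are nearly invariant, with a volume potential of the kind used for nested body chasing [15]. The folding step in Appendix B is modelled on Steiner symmetrisation. The use of endpoint projections in Appendices D and E comes from [1].

### 1.3 Contributions and organization

The principal result, Theorem 4.1, gives a necessary condition and a sufficient condition for the optimal amplification to vanish. It needs no conjugacy, periodicity or genericity. When $(1-\eta)s$ is bounded, the two conditions differ by a factor polynomial in $n$. For cyclic SOR with stage factors in $(0,2)$, this determines the least number of sweeps for termination up to such a factor, for every positive definite matrix.

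We also determine the complexity of the cases solved by enumeration in [1]. The planar problem needs only linearly many arithmetic operations. The endpoint-compressed problem is NP-hard from dimension three onwards.

Section 2 defines $\Lambda$, and Section 3 states the design problem. Section 4 contains the results, Section 5 gives examples, and Sections 6 and 7 discuss their scope. The proofs are in Appendices A–E.

## 2 Preliminaries on spherical paths

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\angle$ for the angle between nonzero vectors. Let $u_1,\dots,u_s\in\mathbb R^n$ be unit vectors. A *window* is a set of consecutive indices.

**Definition 2.1 (Visiting length)** For a window $J=\{j,\dots,k\}$, put

$$\Lambda(J)=\min\Big\{\sum_{i=j}^{k-1}\angle(w_i,w_{i+1}) : |w_i|=1,\ w_i\perp u_i\ \text{ for } i\in J\Big\}.$$

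We write $\Lambda=\Lambda(\{1,\dots,s\})$.

A single index has length zero. If $J$ is cut into consecutive windows $J_1,J_2$, then

$$\Lambda(J_1)+\Lambda(J_2)\le\Lambda(J)\le\Lambda(J_1)+\Lambda(J_2)+\pi/2.\tag{2.1}$$

The first inequality follows by restricting a path. For the second, join two optimal paths, changing the sign of the second path if necessary.

## 3 Finite-block step-size design

We use the formulation of [1]. For prescribed directions $d_1,\dots,d_s$, set

$$q_i=d_i^{\mathsf T}Hd_i,\qquad u_i=\frac{H^{1/2}d_i}{\sqrt{q_i}},\qquad A_i(r)=I-(1-r)u_iu_i^{\mathsf T}.$$

By (1.2), stage $i$ multiplies the error $H^{1/2}(x-x_*)$ by $A_i(r_i)$, where $r_i=1-\omega_i$. For a unit direction, the step is recovered from

$$\tau_i=\frac2{q_i}\,\frac{1-r_i}{1+r_i}.$$

Multiplying a direction by a nonzero scalar does not change $A_i(r)$.

Write $S_i=A_i(r_i)\cdots A_1(r_1)$ and $S_0=I$. For $0<\eta<1$, the independent-stage design problem is

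$$Q_s^*=\min_{r\in[-\eta,\eta]^s}\|S_s\|.\tag{3.1}$$

Thus $Q_s^*=0$ means that one admissible schedule sends every initial point exactly to $x_*$. Visiting lengths always refer to the vectors $u_i$.

## 4 Main results

### 4.1 Termination in arbitrary dimension

**Theorem 4.1 (Termination criterion)** *There is an absolute constant $C$ with the following property. Let $n\ge2$, $H=H^{\mathsf T}\succ0$ and $0<\eta<1$, and let $d_1,\dots,d_s$ be any prescribed directions.*

1. *If $\Lambda<\pi/2$, then $Q_s^*\ge\cos\Lambda>0$.*
2. *If*
$$\Lambda\ge Cn^5(\log n)^2\big(1+(1-\eta)\,s\,n\log n\big),\tag{4.1}$$
*then $Q_s^*=0$.*

The proof occupies Appendices A–C. Most stages receive $r_i=\pm\eta$ and act approximately as the identity or as a reflection. A volume argument shows that such stages can turn any vector until it has a substantial component along some $u_k$. The parameter of stage $k$ is then left free. The errors attainable through the free parameters contain flat discs of increasing dimension, and eventually they contain the origin.

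The threshold in (4.1) must grow with the dimension.

**Proposition 4.2 (Dependence on the dimension)** *For every $n\ge2$ there is a block with $H=I$ and $\Lambda>n/4$ such that $Q_s^*>0$ for all $\eta\in(0,1)$.*

### 4.2 Coordinate sweeps

**Corollary 4.3 (Finite termination of SOR)** *Let $n\ge2$ and $H=H^{\mathsf T}\succ0$. Let $\kappa$ be the condition number of $\operatorname{diag}(H)^{-1/2}H\operatorname{diag}(H)^{-1/2}$, and let the block consist of $K$ cyclic coordinate sweeps.*

1. *If $K<\sqrt\kappa/(2n)$, then $Q^*_{nK}>0$ for every $\eta\in(0,1)$.*
2. *With $C$ as in Theorem 4.1, $Q^*_{nK}=0$ whenever*
$$K\ge2Cn^5(\log n)^2\sqrt\kappa,\qquad 0<1-\eta\le\frac1{2Cn^7(\log n)^3\sqrt\kappa}.$$

In fixed dimension, the least number of sweeps for termination with stage factors in $(0,2)$ is therefore $\Theta(\sqrt\kappa)$ for every matrix. Example 5.1 shows that the order $\kappa^{-1/2}$ in the condition on $\eta$ cannot be improved in general.

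### 4.3 Exact design in two dimensions

Let $n=2$. Change the signs of the directions successively so that $c_i:=u_i^{\mathsf T}u_{i+1}\ge0$. Write $\det(u_i,u_{i+1})=\epsilon_i\sigma_i$, where $\sigma_i=\sqrt{1-c_i^2}$ and $\epsilon_i\in\{-1,1\}$. Define

$$x_1=1,\quad y_1=0,\qquad x_{i+1}=c_ix_i-\sigma_iy_i,\qquad y_{i+1}=\eta(\sigma_ix_i+c_iy_i).\tag{4.2}$$

**Theorem 4.4 (Explicit planar design)** *Let $n=2$, $s\ge2$ and $0<\eta<1$.*

1. *If $x_1,\dots,x_s$ are all positive, then $Q_s^*=x_s$. A minimiser is given by $r_1=r_s=0$ and $r_i=\eta\epsilon_{i-1}\epsilon_i$ for $1<i<s$.*
2. *Otherwise $Q_s^*=0$. Let $k$ be the first index with $x_{k+1}\le0$. A minimiser is given by*
$$r_i=\eta\epsilon_{i-1}\epsilon_i\quad(1<i<k),\qquad r_k=\eta\epsilon_{k-1}\epsilon_k\,\frac{c_kx_k}{\sigma_ky_k},$$
*with all other parameters zero. If $c_k=0$, which includes the case $k=1$, take $r_k=0$.*

*The construction uses $O(s)$ arithmetic operations. For rational $H$, $\eta$ and unnormalised directions, it computes $(Q_s^*)^2$ and an optimal $r$ in polynomial time.*

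The proof is in Appendix D.

### 4.4 Hardness under rank-one endpoint compression

**Theorem 4.5 (Hardness from dimension three)** *Fix $n\ge3$ and a rational $\eta\in(0,1)$. Given nonzero rational direction vectors encoded in binary, it is NP-hard to decide whether $Q_s^*=0$. This remains true when $H=I$, $s\ge2(n-1)$, and each of the two endpoint groups of $n-1$ directions is mutually orthogonal.*

The proof is in Appendix E. Unless $\mathrm P=\mathrm{NP}$, the enumeration in [1, Theorem 4.4] therefore has no polynomial-time replacement for $n\ge3$. The same holds for approximating $Q_s^*$ within any multiplicative factor.

## 5 Examples

**Example 5.1 (Alternating coordinates)** Let $H=\begin{pmatrix}1&c\\c&1\end{pmatrix}$ with $0<c<1$, so that $\kappa=(1+c)/(1-c)$. For alternating coordinate directions, (4.2) reduces to

$$x_1=1,\qquad x_2=c,\qquad x_{i+1}=(1+\eta)c\,x_i-\eta x_{i-1}.\tag{5.1}$$

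If the characteristic roots are nonreal, the solution oscillates and some $x_i$ is nonpositive. If they are real, say $0<t_-\le t_+$, then $t_-\le(1+\eta)c/2<c$. In that case $x_{i+1}-t_-x_i=t_+^{i-1}(c-t_-)>0$, so all $x_i$ are positive. Hence some finite block terminates if and only if $(1+\eta)^2c^2<4\eta$, that is,

$$\eta>\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2 .$$

This says that $1+\eta$ exceeds Young's optimal factor [6], and it forces $1-\eta<4/\sqrt\kappa$. The matrix $H\oplus I_{n-2}$ gives the same obstruction in every dimension.

**Example 5.2 (Two benchmarks from [1])** Take $\eta=0.9$. For $c=0.98$, recurrence (5.1) gives $Q_9^*\approx0.1919$, the value obtained by enumeration in [1, Section 5.6]. For $c=0.95$, the first nonpositive term is $x_7\approx-0.1089$. Seven stages are thus necessary and sufficient for the benchmark Q2, for which [1] gives a nine-stage terminating schedule.

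## 6 Discussion

Theorem 4.1 concerns exact arithmetic, and its schedule depends on $H$ and the directions. The proof contains a finite search over signs, which we do not show to run in polynomial time. The result describes what step sizes can achieve and is not proposed as a practical linear solver. The powers of $n$ have not been optimised.

There is also a nonlinear consequence. Suppose that an objective is $C^2$ near a critical point with positive definite Hessian. By [1, Theorem 4.7], if the block matrix for this Hessian vanishes, then the repeated block, on its local solution branches, terminates or converges superlinearly from nearby points. Corollary 4.3 provides such a block of coordinate steps for every positive definite Hessian.

## 7 Conclusions and perspectives

For positive definite quadratics and $(1-\eta)s$ bounded, the visiting length determines whether a prescribed block can terminate, up to a factor polynomial in the dimension. The optimum is explicit in the plane, while deciding whether it vanishes is NP-hard in higher dimensions. Two questions remain open: the correct growth of the threshold, between $n$ and $n^5(\log n)^2$ when $(1-\eta)s\,n\log n\le1$, and the efficient computation of terminating schedules under (4.1).

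## References

[1] Yang, J.: Finite-block step-size design for directional discrete-gradient methods. Research Square preprint (2026). https://doi.org/10.21203/rs.3.rs-11696758/v1

[2] Riis, E.S., Ehrhardt, M.J., Quispel, G.R.W., Schönlieb, C.-B.: A geometric integration approach to nonsmooth, nonconvex optimisation. Found. Comput. Math. **22**, 1351–1394 (2022)

[3] Miyatake, Y., Sogabe, T., Zhang, S.-L.: On the equivalence between SOR-type methods for linear systems and the discrete gradient methods for gradient systems. J. Comput. Appl. Math. **342**, 58–69 (2018)

[4] Zhang, Y., Rybin, D., Luo, Z.-Q.: Finite horizon optimization: framework and applications. arXiv:2412.21068 (2024)

[5] Wu, Z., He, Q.: Optimal switching sequence for switched linear systems. arXiv:1805.04677 (2018)

[6] Young, D.: Iterative methods for solving partial difference equations of elliptic type. Trans. Amer. Math. Soc. **76**, 92–111 (1954)

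[7] Fält, M., Giselsson, P.: Optimal convergence rates for generalized alternating projections. In: IEEE Conference on Decision and Control, pp. 2268–2274 (2017)

[8] Oswald, P., Zhou, W.: Random reordering in SOR-type methods. arXiv:1510.04727 (2015)

[9] Yu, R., Diakonikolas, J.: Tight convergence bounds for the classical Kaczmarz method. arXiv:2609.32034 (2026)

[10] Zheng, D., Chen, S.: Polynomial acceleration of alternating projections: Chebyshev acceleration, convergence rates, and retractions. arXiv:2610.06150 (2026)

[11] Eaton, M.L., Perlman, M.D.: Reflection groups, generalized Schur functions, and the geometry of majorization. Ann. Probab. **5**, 829–860 (1977)

[12] Shi, G., Li, B., Johansson, M., Johansson, K.H.: Finite-time convergent gossiping. arXiv:1206.0992 (2012)

[13] Kolobov, V.I., Reich, S., Zalas, R.: Finitely convergent iterative methods with overrelaxations revisited. arXiv:2102.00471 (2021)

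[14] Friedman, J., Linial, N.: On convex body chasing. Discrete Comput. Geom. **9**, 293–321 (1993)

[15] Argue, C.J., Bubeck, S., Cohen, M.B., Gupta, A., Lee, Y.T.: A nearly-linear bound for chasing nested convex bodies. In: ACM–SIAM Symposium on Discrete Algorithms (2019)

[16] van den Dries, L.: Tame Topology and O-minimal Structures. Cambridge University Press (1998)

[17] Garey, M.R., Johnson, D.S.: Computers and Intractability. Freeman (1979)

## Appendix A Reflections along a long window

Put $R_i=I-2u_iu_i^{\mathsf T}$ and

$$\gamma=\frac1{8\sqrt n},\qquad \ell=\pi\big(1+8n^2\log(1+4\sqrt n)\big).$$

**Lemma A.1 (A large directional component)** *Let $\Lambda(J)>\ell$ and $y\ne0$. There are $k\in J$ and a product $O$ of some of the reflections $R_i$ with $i\in J$, $i<k$, taken in chronological order, such that $|u_k^{\mathsf T}Oy|\ge2\gamma|y|$. The empty product is allowed.*

*Proof* Assume that $|y|=1$, that $J=\{1,\dots,p\}$, and that the conclusion fails. We construct a visiting path of length at most $\ell$.

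*Step 1: nested symmetric sets.* Let $E_0$ be the closed ball of radius $2\gamma$ about $y$, and set $E_k=E_{k-1}\cup R_kE_{k-1}$. Then $E_{k-1}$ is the union of the balls of radius $2\gamma$ about the unit vectors $Oy$ available before stage $k$. By assumption, $|u_k^{\mathsf T}z|\le4\gamma$ on $E_{k-1}$, and hence on $E_k$. Also $3/4\le|z|\le1+2\gamma$ on every $E_k$.

Let $\Sigma_k$ be the average of $zz^{\mathsf T}/|z|^2$ over $E_k$ with respect to volume. This matrix is positive semidefinite with trace one. Since $R_kE_k=E_k$, it commutes with $R_k$. Thus $u_k$ is an eigenvector, with eigenvalue at most

$$\frac{(4\gamma)^2}{(3/4)^2}=\frac4{9n}<\frac1{2n}.$$

Let $B_k$ be the positive part of the symmetric matrix $\Sigma_k-I/(2n)$. Then

$$B_ku_k=0,\qquad \|B_k\|\ge\frac1{2n}.$$

*Step 2: bounded variation.* Put $t_k=1-\operatorname{vol}E_{k-1}/\operatorname{vol}E_k$. We have $\Sigma_k=(1-t_k)\Sigma_{k-1}+t_k\Sigma'$ for some positive semidefinite $\Sigma'$ of trace one. Taking the positive part is the Frobenius projection onto a closed convex cone, so it is nonexpansive. Therefore

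$$\|B_k-B_{k-1}\|_F\le2t_k\le2\log\frac{\operatorname{vol}E_k}{\operatorname{vol}E_{k-1}}.$$

Since $\operatorname{vol}E_p/\operatorname{vol}E_0\le(1+4\sqrt n)^n$, the total variation of $(B_k)$ is at most $W=2n\log(1+4\sqrt n)$.

*Step 3: a short path.* Cut $J$ from left to right into maximal windows on which the variation of $(B_k)$ is at most $1/(4n)$. Each window except the last, together with the increment that follows it, accounts for variation greater than $1/(4n)$. There are thus at most $1+4nW$ windows.

In one such window, let $w$ be a unit eigenvector for the largest eigenvalue of its first matrix. Throughout the window $|B_kw|\ge1/(4n)$, and $w_k=B_kw/|B_kw|$ is orthogonal to $u_k$. Normalisation is $4n$-Lipschitz on vectors of norm at least $1/(4n)$, and an angle is at most $\pi/2$ times its chord. The path $(w_k)$ therefore has length at most $\pi/2$ in this window.

By (2.1), $\Lambda(J)\le\pi(1+4nW)=\ell$, a contradiction. □

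## Appendix B Exact elimination with free parameters

Define

$$m_0=\Big\lceil\frac4{\gamma^2}\log\frac{16}\gamma\Big\rceil,\qquad \delta=\frac1{4m_0},\qquad \nu=\frac{\gamma^2}{256m_0},\qquad \theta=\frac{\gamma^2}{512},$$

$$\alpha=\frac{\theta\gamma^2\nu}{48},\qquad m_1=\Big\lceil\frac4{\gamma^2}\log\frac1\alpha\Big\rceil,\qquad N=n(n+1)(m_0+m_1+1).$$

Then $\delta\le\gamma/8$. Both $m_0$ and $m_1$ are $O(n\log n)$, and $N=O(n^3\log n)$.

Consider the following procedure. We submit nonzero vectors one at a time. Each query $y$ is answered by a pair of vectors $(a,b)$ satisfying

$$|a|=1,\qquad b^{\mathsf T}a=1,\qquad |a-b|\le\delta,\qquad b^{\mathsf T}y\ge\gamma|y|.\tag{B1}$$

The $j$th answer defines $P_j(r)=I-(1-r)a_jb_j^{\mathsf T}$. The parameters $r$ may be chosen after the answers are known.

**Lemma B.1 (Exact elimination)** *Let $1-\delta\le\eta<1$. The queries can be chosen adaptively so that, for any answers satisfying (B1), there are $p\le N$ and $r_1,\dots,r_p\in[-\eta,\eta]$ with $P_p(r_p)\cdots P_1(r_1)=0$.*

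*Proof* It suffices to send one given vector $x$ to zero with $N/n$ queries. We can then treat the vectors of a basis in turn, each time taking for $x$ the image of the next basis vector under the factors already fixed.

Call a point *reachable* if it is the image of $x$ under all the factors obtained so far for $x$, for some admissible parameters. We first record two elementary facts.

*Admissible transitions.* For an answer $(a,b)$, some admissible $r$ maps $z$ to $z'$ exactly when

$$z'-z\in\mathbb Ra\qquad\text{and}\qquad \mu:=\eta|b^{\mathsf T}z|-|b^{\mathsf T}z'|\ge0 .$$

Indeed, take $r=b^{\mathsf T}z'/b^{\mathsf T}z$; if $b^{\mathsf T}z=0$, the conditions force $z'=z$. We call $\mu$ the *margin* of the transition. Since $|b|\le3/2$,

$$z+v\to z'+v'\ \text{ is admissible if }\ v'-v\in\mathbb Ra\ \text{ and }\ |v|,|v'|\le\mu/3.\tag{B2}$$

*Projection moves.* Query $y$, and put $h=b^{\mathsf T}y\ge\gamma|y|$ and $y^+=y-ha$. Then $b^{\mathsf T}y^+=0$, so $y\to y^+$ has margin $\eta h\ge3h/4$. Moreover,

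$$|y^+|^2\le|y|^2-h^2+2h\delta|y|\le|y|^2-\frac{h^2}2,\qquad\text{so}\qquad |y^+|\le e^{-\gamma^2/4}|y|.\tag{B3}$$

For a subspace $T$, define the disc

$$D(y,T,\rho)=\{y+v: v\in T,\ |v|\le\rho\}.$$

We work in rounds. A round starts from a reachable disc with $\rho\ge\alpha|y|$, and the first round has $T=\{0\}$ and $y=x$. We show that a round either reaches zero or produces such a disc of one higher dimension. We stop as soon as a centre is zero.

*Step 1: enlarging the relative radius.* While $\rho<\gamma|y|/4$, replace $y$ by $y^+$. By (B2), the translated disc $D(y^+,T,\rho)$ is reachable. By (B3), at most $m_1$ queries are needed. Call the resulting centre $y_0$, and reduce the radius to $\rho=\gamma|y_0|/4$.

*Step 2: making the centre transverse to $T$.* Put $\rho'=\gamma\rho/64=2\theta|y_0|$. We claim that at most $m_0$ further queries give a reachable disc $D(y,T,\rho')$ with

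$$|y|\le|y_0|,\qquad \operatorname{dist}(y,T)\ge\nu|y|.\tag{B4}$$

Make projection moves $y_k=y_{k-1}-h_ka_k$, numbering the answers from the start of this step. Stop at the first index $m\ge0$ for which $y_m$ satisfies (B4) or $|y_m|\le\rho/4$. By (B3), $m\le m_0$. For $1\le k\le m$ we have $h_k\ge\gamma\rho/4$, so (B2) shows that $D(y_m,T,\rho')$ is reachable. If $y_m$ satisfies (B4), the claim holds.

Otherwise $|y_m|\le\rho/4$, and $\operatorname{dist}(y_k,T)<\nu|y_k|$ for $0\le k\le m$. It follows that

$$\operatorname{dist}(a_k,T)\le\frac{2\nu|y_{k-1}|}{h_k}\le\frac{2\nu}\gamma.\tag{B5}$$

We now use the same $m$ answers with different parameters. Starting from $f_m=-y_m$, define backwards

$$f_{k-1}=\begin{cases}f_k,&b_k^{\mathsf T}f_k\ge0,\\ f_k-2(b_k^{\mathsf T}f_k)a_k,&b_k^{\mathsf T}f_k<0.\end{cases}$$

Then $b_k^{\mathsf T}f_{k-1}=|b_k^{\mathsf T}f_k|$. Since $\|I-2a_kb_k^{\mathsf T}\|\le1+2\delta$ and $(1+2\delta)^{m_0}<2$, we have $|f_k|\le\rho/2$ and $|b_k^{\mathsf T}f_k|\le3\rho/4$.

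The path $z_k=y_k+f_k$ ends at $z_m=0$, and its $k$th increment lies in $\mathbb Ra_k$. Also $b_k^{\mathsf T}z_{k-1}=h_k+|b_k^{\mathsf T}f_k|$ and $b_k^{\mathsf T}z_k=b_k^{\mathsf T}f_k$. The $k$th margin is therefore

$$\eta h_k-(1-\eta)|b_k^{\mathsf T}f_k|\ge\frac{3\rho}4\Big(\frac\gamma4-\delta\Big)\ge6\rho'.$$

By (B2), the whole path may be translated by any vector of norm at most $2\rho'$.

Write $f_0=f_\parallel+f_\perp$ with $f_\parallel\in T$ and $f_\perp\perp T$. From (B5),

$$|f_\perp|\le\frac{\nu\rho}4+m\cdot\frac{3\rho}2\cdot\frac{2\nu}\gamma\le\frac{4m_0\nu\rho}\gamma=\rho'.$$

For $v\in T$ with $|v|\le\rho'$, translate the path by $v-f_\perp$. The translated path starts at $y_0+f_\parallel+v\in D(y_0,T,\rho)$ and ends at $-f_\perp+v$. Hence $D(-f_\perp,T,\rho')$ is reachable. Its centre is orthogonal to $T$ and has norm at most $\rho'\le|y_0|$. This proves the claim.

If $T=\mathbb R^n$, then (B4) forces $y=0$, and we are done.

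*Step 3: increasing the dimension.* We now have a reachable disc $D(y,T,2\theta|y|)$ with $y\ne0$. The component $y_\perp$ of $y$ orthogonal to $T$ satisfies $|y_\perp|\ge\nu|y|$. Query $y_\perp$. By (B1), $a^{\mathsf T}y_\perp\ge(\gamma-\delta)|y_\perp|$, so $\operatorname{dist}(a,T)\ge\gamma/2$. Put $T'=T+\mathbb Ra$.

The points $y$ and $\hat y=(1-\theta)y+\theta y_\perp$ lie in $D(y,T,\theta|y|)$ and have norm at most $|y|$. They satisfy

$$b^{\mathsf T}\hat y-(1-\theta)b^{\mathsf T}y=\theta\,b^{\mathsf T}y_\perp\ge\theta\gamma\nu|y|.$$

Hence one of them, say $z$, has $|b^{\mathsf T}z|\ge h:=\theta\gamma\nu|y|/2$. Put $z'=z-(b^{\mathsf T}z)a$. Then $|z'|\le(1+\delta)|z|\le2|y|$, and $z\to z'$ has margin at least $3h/4$.

Let $v'\in T'$ satisfy $|v'|\le\gamma h/12$, and write $v'=v+ta$ with $v\in T$. Then $|t|\le2|v'|/\gamma$, so

$$|v|\le3|v'|/\gamma\le h/4\le\theta|y|.$$

Thus $z+v$ was reachable before this query, and $z+v\to z'+v'$ is admissible by (B2). The disc $D(z',T',\gamma h/12)$ is therefore reachable. Its radius equals $2\alpha|y|\ge\alpha|z'|$, as required for the next round.

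There are at most $n+1$ rounds, each with at most $m_1+m_0+1$ queries. □

## Appendix C The termination criterion and its consequences

### C.1 The lower bound

*Proof of Theorem 4.1(1)* Let $(w_i)$ be an optimal visiting path. Put $\phi_i=\angle(w_i,w_{i+1})$ and $\psi_i=\sum_{j<i}\phi_j<\pi/2$. For any admissible schedule, set $z_i=S_iw_1$ and $X_i=w_i^{\mathsf T}z_i$. We prove by induction that

$$X_i\ge\cos\psi_i,\qquad \angle(z_i,w_i)\le\psi_i .$$

This holds for $i=1$, because $z_1=w_1$. The symmetric matrix $A_{i+1}(r_{i+1})$ fixes $w_{i+1}$. Hence

$$X_{i+1}=w_{i+1}^{\mathsf T}z_i\ge X_i(\cos\phi_i-\tan\psi_i\sin\phi_i)=X_i\frac{\cos\psi_{i+1}}{\cos\psi_i}\ge\cos\psi_{i+1}.$$

The triangle inequality gives $\angle(z_i,w_{i+1})\le\psi_{i+1}$. Passing from $z_i$ to $z_{i+1}$ preserves the positive inner product with $w_{i+1}$ and does not increase the norm. It therefore does not increase this angle. The induction is complete, and $\|S_s\|\ge X_s\ge\cos\Lambda$. □

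### C.2 The terminating schedule

*Proof of Theorem 4.1(2)* Put $\varepsilon=\delta/4$ and $\Lambda_0=N(\ell+\pi)$. We first prove termination under the assumptions

$$\Lambda\ge\Lambda_0,\qquad (1-\eta)s\le\varepsilon.\tag{C1}$$

*Step 1: windows.* By (2.1), the shortest initial window with visiting length greater than $\ell$ has visiting length at most $\ell+\pi/2$. Removing it reduces $\Lambda$ by at most $\ell+\pi$. Repeating this gives consecutive windows $J_1,\dots,J_N$, each with visiting length greater than $\ell$.

*Step 2: answering the queries.* We answer the $j$th query of Lemma B.1 by selecting one *free stage* $k_j\in J_j$. Every other stage receives a parameter $\pm\eta$.

The factors $A_i(\eta)$ and $A_i(-\eta)$ are within $1-\eta$ of $I$ and $R_i$, respectively. By telescoping, any product of at most $s$ such factors is within $\varepsilon$ of the corresponding orthogonal product. Its singular values lie in $[1-\varepsilon,1]$.

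Let $y$ be the $j$th query. Let $G'$ be the chronological product of the factors before $J_j$, with the free stages omitted. Apply Lemma A.1 to $G'y$ in $J_j$, obtaining $k_j$ and $O$. Assign $-\eta$ to the stages used in $O$ and $+\eta$ to the other non-free stages of $J_j$. Let $G=G_j$ be the chronological product of all non-free factors before $k_j$, and write $u=u_{k_j}$. After changing the sign of $u$ if necessary,

$$u^{\mathsf T}Gy\ge(2\gamma-\varepsilon)|G'y|\ge(2\gamma-\varepsilon)(1-\varepsilon)|y|\ge\gamma|y|.$$

Answer the query with

$$a=\frac{G^{-1}u}{|G^{-1}u|},\qquad b=\frac{G^{\mathsf T}u}{|Ga|}=\frac{G^{\mathsf T}Ga}{|Ga|^2}.$$

Then $|a|=1$, $b^{\mathsf T}a=1$ and $b^{\mathsf T}y\ge\gamma|y|$. Since $(1-2\varepsilon)I\preceq G^{\mathsf T}G\preceq I$,

$$|b-a|\le\frac{2\varepsilon}{1-2\varepsilon}\le\delta .$$

Thus (B1) holds. No free parameter is needed to compute the answer.

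*Step 3: the product.* We have $ab^{\mathsf T}=G^{-1}uu^{\mathsf T}G$, so $A_{k_j}(r)G_j=G_jP_j(r)$. Induction on $j$ gives

$$S_{k_j}=G_jP_j(r_{k_j})\cdots P_1(r_{k_1}).$$

Since $1-\eta\le\delta$, Lemma B.1 makes this product zero for some $j\le N$. Hence $Q_s^*=0$ under (C1).

*Step 4: reduction to (C1).* Suppose that

$$\Lambda\ge\Big(\Lambda_0+\frac\pi2\Big)\Big(1+\frac{2(1-\eta)s}\varepsilon\Big).\tag{C2}$$

Since $\Lambda\le(s-1)\pi/2$, this forces $1-\eta\le\varepsilon$. Put $p=\lfloor\varepsilon/(1-\eta)\rfloor$, so that $p\ge\varepsilon/(2(1-\eta))$. Cut the block into $\lceil s/p\rceil\le1+2(1-\eta)s/\varepsilon$ windows of at most $p$ stages each. By (2.1), one of them has visiting length at least $\Lambda_0$. That window satisfies (C1), so its product can be made zero, and then $S_s=0$.

Finally, $\Lambda_0=O(n^5(\log n)^2)$ and $1/\varepsilon=O(n\log n)$. Thus (4.1) implies (C2) for a sufficiently large absolute constant $C$. □

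### C.3 Coordinate sweeps and the dimension factor

*Proof of Corollary 4.3* Let $U$ have rows $u_1^{\mathsf T},\dots,u_n^{\mathsf T}$. Then $UU^{\mathsf T}$ is the diagonally scaled matrix. Its extreme eigenvalues satisfy $\lambda_+/\lambda_-=\kappa$ and $\lambda_+\le n$. We show that

$$\frac K{\sqrt\kappa}\le\Lambda\le\frac{\pi nK}{\sqrt\kappa}.\tag{C3}$$

Let $w_1,\dots,w_n$ be a visiting path for one sweep. Since $u_i^{\mathsf T}w_i=0$,

$$|u_i^{\mathsf T}w_1|\le\sum_{k=1}^{n-1}|u_i^{\mathsf T}(w_{k+1}-w_k)| .$$

Taking Euclidean norms over $i$ gives

$$\sqrt{\lambda_-}\le|Uw_1|\le\sum_k|U(w_{k+1}-w_k)|\le\sqrt{\lambda_+}\sum_k\angle(w_k,w_{k+1}).$$

Summing over the sweeps proves the left inequality in (C3).

For the right inequality, choose a unit vector $z$ with $|Uz|=\sqrt{\lambda_-}$. Each $u_i^\perp$ contains a unit vector at angle $\arcsin|u_i^{\mathsf T}z|\le\frac\pi2|u_i^{\mathsf T}z|$ from $z$. The path through these vectors has length at most

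$$\pi K\sum_{i=1}^n|u_i^{\mathsf T}z|\le\pi K\sqrt{n\lambda_-}\le\frac{\pi nK}{\sqrt\kappa}.$$

Both assertions now follow from (C3) and Theorem 4.1 with $s=nK$. □

*Proof of Proposition 4.2* Take $K=\lfloor n/2\rfloor$ and $s=nK<n(n+1)/2$. We use two standard properties of semialgebraic sets [16, Chapter 4]. Projection does not increase dimension. The dimension of a set is at most that of its projection plus the largest fibre dimension.

Consider all $(u_i,r_i)_{i\le s}\in(\mathbb S^{n-1}\times\mathbb R)^s$ with $S_s=0$. The rank of $S_k$ falls from $n$ to zero, by at most one per stage. A fall from $d$ to $d-1$ at stage $k$ requires $r_k=0$ and $u_k\in\operatorname{range}S_{k-1}$. Given the earlier variables, $(u_k,r_k)$ then lies in a set of dimension $d-1$ instead of $n$.

For each of the finitely many choices of stages at which the rank falls, the set therefore has dimension at most

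$$sn-\sum_{d=1}^n(n-d+1)=sn-\frac{n(n+1)}2<s(n-1).$$

Its projection to $(\mathbb S^{n-1})^s$ has smaller dimension than that space. Hence the direction sequences admitting no terminating parameters are dense.

For $K$ coordinate sweeps with $H=I$, (C3) gives $\Lambda\ge K>n/4$. The length $\Lambda$ is lower semicontinuous in the directions, because a limit of visiting paths is a visiting path. A sufficiently close non-terminating sequence therefore has $\Lambda>n/4$. The minimum in (3.1) is attained, so it is positive for this sequence. □

## Appendix D The planar design

*Proof of Theorem 4.4* Let $v_i$ be $u_i$ rotated by $\pi/2$. Then

$$u_{i+1}=c_iu_i+\epsilon_i\sigma_iv_i,\qquad v_{i+1}=c_iv_i-\epsilon_i\sigma_iu_i .$$

For any schedule, write $S_iv_1=X_iv_i+Y_iu_i$. We have $X_1=1$, $Y_1=0$, and

$$X_{i+1}=c_iX_i-\epsilon_i\sigma_iY_i,\qquad Y_{i+1}=r_{i+1}(\epsilon_i\sigma_iX_i+c_iY_i).\tag{D1}$$

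*Step 1: lower bound.* Suppose that all $x_i$ are positive, so that all $y_i$ are nonnegative. We claim that every admissible schedule satisfies

$$X_i\ge x_i,\qquad |Y_i|\le\frac{y_i}{x_i}X_i .$$

This is clear for $i=1$. If it holds at $i$, then (D1) gives

$$X_{i+1}\ge\frac{x_{i+1}}{x_i}X_i\ge x_{i+1},\qquad |Y_{i+1}|\le\frac{y_{i+1}}{x_i}X_i\le\frac{y_{i+1}}{x_{i+1}}X_{i+1}.$$

Thus $\|S_s\|\ge X_s\ge x_s$.

*Step 2: attainment.* With $r_1=0$ we have $S_s=S_sv_1v_1^{\mathsf T}$, so $\|S_s\|=|S_sv_1|$. As long as $r_i=\eta\epsilon_{i-1}\epsilon_i$ is used, (D1) gives $(X_i,Y_i)=(x_i,\epsilon_iy_i)$. In case 1, the choice $r_s=0$ then gives $S_sv_1=x_sv_s$.

In case 2, we have $x_k>0$ and $c_kx_k\le\sigma_ky_k$. If $c_k>0$, the ratio $c_kx_k/(\sigma_ky_k)$ lies in $(0,1]$. The stated $r_k$ is thus admissible, and it gives $X_{k+1}=0$. If $c_k=0$, then $r_k=0$ gives $Y_k=0$, and again $X_{k+1}=0$. In both situations $r_{k+1}=0$ gives $Y_{k+1}=0$, so $S_s=0$.

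*Step 3: cost.* The operation count is immediate. For rational data, put

$$\hat c_i=d_i^{\mathsf T}Hd_{i+1},\qquad \hat\sigma_i=|\det(d_i,d_{i+1})|,\qquad p_i=\prod_{j<i}\sqrt{q_jq_{j+1}} .$$

The numbers $\hat x_i=p_ix_i$ and $\hat y_i=p_iy_i/\sqrt{\det H}$ satisfy

$$\hat x_{i+1}=\hat c_i\hat x_i-(\det H)\hat\sigma_i\hat y_i,\qquad \hat y_{i+1}=\eta(\hat\sigma_i\hat x_i+\hat c_i\hat y_i).$$

They are rational and have polynomial bit length. The signs $\epsilon_i$ are read from $\det(d_i,d_{i+1})$. In case 1, $(Q_s^*)^2=\hat x_s^2/p_s^2$. In case 2, the required ratio is $\hat c_k\hat x_k/((\det H)\hat\sigma_k\hat y_k)$. □

## Appendix E Hardness in higher dimensions

*Proof of Theorem 4.5* *Step 1: signed subset sum.* We first show that the following problem is NP-hard. Given positive integers $w_1,\dots,w_m,t$, decide whether

$$\sum_j\xi_jw_j=t\quad\text{for some }\xi\in\{-1,0,1\}^m.\tag{E1}$$

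Take an instance $z_1,\dots,z_p,t_0$ of Subset Sum with positive integers, which is NP-complete [17]. Put $W=1+t_0+\sum_iz_i$. Use the numbers $z_i+4^iW$ and $4^iW$, with coefficients $\xi_i$ and $\xi_i'$, and the target $t=t_0+W\sum_i4^i$. Equation (E1) becomes

$$\sum_i\xi_iz_i-t_0=-W\sum_i(\xi_i+\xi_i'-1)4^i .$$

The left side has absolute value less than $W$, so both sides vanish. The digits $\xi_i+\xi_i'-1$ lie in $[-3,1]$, and the lowest nonzero digit would have to be divisible by four. Hence all digits vanish, which forces $\xi_i\in\{0,1\}$. Conversely, a Subset Sum solution extends by $\xi_i'=1-\xi_i$.

*Step 2: the directions.* Let $n=3$. Given an instance of (E1), put

$$M=t+\sum_jw_j,\qquad \zeta=M^{-2},\qquad \phi_j=\arctan(\zeta w_j),\qquad \phi_0=\arctan(\zeta t),$$

$$\beta=\eta^{2m}(1-\zeta^2/2),\qquad a=(1,0,1),\qquad b=(\cos2\phi_0,\sin2\phi_0,\beta).$$

Call $(1,\lambda,0),(-\lambda,1,0)$ the *pair of slope* $\lambda$. The block has three parts:

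- the initial directions $(0,1,0)$ and $(1,0,-1)$;
- the $2m$ pairs of slopes $\zeta w_1,0,\zeta w_2,0,\dots,\zeta w_m,0$;
- the final directions $(-\sin2\phi_0,\cos2\phi_0,0)$ and $(\beta\cos2\phi_0,\beta\sin2\phi_0,-1)$.

All entries are rational and have polynomial bit length. The initial directions form an orthogonal basis of $a^\perp$, and the final directions form an orthogonal basis of $b^\perp$.

Let $B$ be the product of the middle factors, and put $g=b^{\mathsf T}Ba$. For all endpoint parameters, $b^{\mathsf T}S_sa=g$. For zero endpoint parameters, $S_s=g\,ba^{\mathsf T}/(|a|^2|b|^2)$. Thus $Q_s^*=0$ exactly when $g$ has a zero in the parameter box. The function $g$ is affine in each parameter, so its range is the interval between its extreme vertex values.

*Step 3: the vertex values.* At a vertex, the pair of slope $\tan\phi$ fixes the third coordinate. On the first two coordinates it acts as $\pm\eta I$ or $\pm\eta F_\phi$, where the reflection $F_\phi$ sends the polar angle $\psi$ to $2\phi-\psi$. All four choices occur.

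Up to the scalar factor, the pairs of slopes $\zeta w_j$ and $0$ therefore send $\psi$ to any of $\pm\psi$ and $\pm(2\phi_j-\psi)$. Starting from $\psi=0$, the attainable angles are exactly $2\sum_j\xi_j\phi_j$ with $\xi\in\{-1,0,1\}^m$. Hence the vertex values of $g$ are

$$\eta^{2m}\big(1-\zeta^2/2\pm\cos\Delta_\xi\big),\qquad \Delta_\xi=2\Big(\sum_j\xi_j\phi_j-\phi_0\Big).$$

Since $M\ge2$, we have $|\Delta_\xi|\le2\zeta M\le1$. The largest vertex value is positive. It follows that $Q_s^*=0$ if and only if $\cos\Delta_\xi\ge1-\zeta^2/2$ for some $\xi$.

The inequality $|\arctan x-x|\le|x|^3/3$ gives

$$\Big|\Delta_\xi-2\zeta\Big(\sum_j\xi_jw_j-t\Big)\Big|\le\tfrac23\zeta^3M^3\le\zeta/3 .$$

If $\xi$ solves (E1), then $|\Delta_\xi|\le\zeta/3$, so $\cos\Delta_\xi>1-\zeta^2/2$. Otherwise $5\zeta/3\le|\Delta_\xi|\le1$, and

$$\cos\Delta_\xi\le1-\Delta_\xi^2/3<1-\zeta^2/2 .$$

Thus $Q_s^*=0$ exactly when (E1) is solvable.

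For $n>3$, pad all vectors with zeros and add the remaining $n-3$ coordinate directions to both endpoint groups. The function $g$ and the argument are unchanged. □
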